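# Bounded Forwarding Tables for Multi-Constrained QoS Routing in Directed Networks: A Square-Root Algorithm and a Cube-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how much forwarding state is needed to route under $K$ additive Quality-of-Service (QoS) constraints in a directed network. For a given destination and constraint vector, each router holds at most $L$ label-switching entries. Every source that has a feasible path must receive a route that exceeds no constraint by more than a factor $\alpha$, called the stretch. One entry suffices for $\alpha=K$. Let $L(K,\alpha)$ be the least $L$ that suffices for networks of every size. For $6\le\alpha\le K$ we prove

$$\frac{1}{2\alpha}\exp\big(\Omega(K/\alpha^3)\big)\;\le\;L(K,\alpha)\;\le\;\exp\big(O((1+K/\alpha^2)\log^2K)\big).$$

For every fixed $\gamma>0$, polynomially many entries give stretch $K^{1/2+\gamma}$, whereas stretch $K^{1/3-\gamma}$ requires $\exp(\Omega(K^{3\gamma}))$ entries. The lower bound is unconditional and uses acyclic networks of size doubly exponential in $K$. Against deterministic distance-vector protocols, singly exponential size suffices. For fixed parameters in the range of the lower bound, finding the tables is NP-hard even when a single tree meets all constraints exactly. The gap between the exponents $1/3$ and $1/2$ remains open.

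**Index Terms—** QoS routing, multiple additive constraints, forwarding tables, lower bounds, approximation algorithms.

## 1. INTRODUCTION

A QoS request asks for a route that respects several end-to-end bounds, for example on delay, cost and loss. We represent the network by a directed graph with $n$ vertices and $m$ edges, each edge carrying $K$ nonnegative additive weights. Finding one feasible route is NP-hard for $K\ge2$ [12]. A network must also *store* its routes, and this raises a separate difficulty. When $K=1$, each router needs one next hop per destination. When $K\ge2$, packets arrive having spent different parts of their budgets and may need different continuations [11]. We ask how many continuations a router must keep.

Existing algorithms offer two extremes. Merging the weights into a single metric gives a $K$-approximation [13], and its routes form a tree. At the other extreme, Yuan's limited granularity heuristic [15] and the approximation schemes of Xue, Zhang, Tang and Thulasiraman [14] keep on the order of $(n/\varepsilon)^{K-1}$ table cells per vertex. The paper [14] presents both kinds of algorithm, with one constraint enforced exactly, and is our starting point. Yuan's limited path heuristic [15] and TAMCRA [6] look for a middle ground by capping the number of paths kept at a vertex.

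Recently, Ashvinkumar [1] obtained a $(1+\varepsilon)$-approximation of all constraints in near-linear time for fixed $K$. The number of states per vertex in his dynamic program is exponential in $K$, and routes are recovered from it using randomness or the history of the walk. For unbounded $K$, Li, Xu and Zhang [9] found a single path within a factor $O(\log n\log K)$ in quasi-polynomial time, and Carlson, Makarychev and Mosenzon [4] proved nearly matching hardness. Chen, Hathcock, Hershkowitz and Ravi [5] showed how to aggregate given paths into a tree in which each route consists of $O(\log n)$ of their subpaths. That yields stretch $O(\log n)$ with one entry, which is weaker than $K$ when $K$ is fixed and the network grows. Approximate Pareto sets [10] do not answer our question, because a router can only extend routes that its neighbors have kept.

In this paper we bound the trade-off between stretch and table size when neither may grow with the network. We make three contributions.

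1. We prove that stretch $\alpha$ requires $\exp(\Omega(K/\alpha^3))/(2\alpha)$ entries on sufficiently large directed networks, however the tables are computed. In particular, stretch $K^{o(1)}$ requires $2^{K^{1-o(1)}}$ entries. For deterministic distance-vector protocols, even tables of size polynomial in $K$ and $\log n$ have stretch $\Omega((K/\log K)^{1/3})$.
2. We give an algorithm with $\exp(O((1+K/\alpha^2)\log^2K))$ entries for $6\le\alpha\le K$. It reaches stretch $K^{1/2+\gamma}$ with $K^{O(1/\gamma)}$ entries. For comparison, merging the constraints in groups of about $\alpha$ and tabulating the groups gives a size exponential in $K/\alpha$.
3. For fixed $K$, $L$ and $\alpha$ in the range of the lower bound, we prove that finding such tables is NP-hard even on networks that have a tree of stretch 1.

Our algorithm approximates all $K$ constraints. The lower bounds also apply when one constraint must be enforced, as in [14]. The results are asymptotic in $K$, and we have not optimized constants.

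Section 2 gives the definitions. Section 3 reduces lower bounds to a game, and Section 4 wins that game. Section 5 presents the algorithm, Section 6 proves NP-hardness, and Section 7 concludes.

## 2. DEFINITIONS AND NOTATIONS

A *network* is a directed graph $G=(V,E,\vec\omega)$ with a destination $t$. Each edge $e$ has a weight vector $\vec\omega(e)=(\omega_1(e),\dots,\omega_K(e))\ge0$, and the weight of a walk is the sum over its edges. Parallel edges are allowed, and no edge leaves $t$. We divide the $k$th weight by the $k$th constraint, so the constraint vector becomes $\mathbf 1$. Vector inequalities are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $|x|=\sum_kx_k$ for $x\ge0$.

An $s$–$t$ path $\pi$ is *feasible* if $\vec\omega(\pi)\le\mathbf 1$. A vertex is *feasible* if it has a feasible path.

**Definition 2.1 (Table system):** A table system assigns to each vertex $v$ a finite set $\mathcal T_v$ of $v$–$t$ walks, called *entries*. The set $\mathcal T_t$ consists of the empty walk. Every entry of $v\ne t$ has the form $e\cdot\pi$, with $e=(v,u)\in E$ and $\pi\in\mathcal T_u$. The *size* of the system is the largest number of entries at a vertex. The system has *stretch* at most $\alpha$ if every feasible vertex has an entry of weight at most $\alpha\mathbf 1$. □

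An entry is stored as an outgoing edge together with the label of an entry at the next router. A system of size 1 is a tree directed toward $t$. After reversing the edges, a system of size $L$ is a multicast structure in which no router handles more than $L$ copies of a packet.

**Definition 2.2:** $L(K,\alpha)$ is the least $L$ such that every network with $K$ weights has a table system of size at most $L$ and stretch at most $\alpha$. It is $\infty$ if there is no such $L$. □

**Definition 2.3 (Distance-vector protocol):** A distance-vector protocol is a deterministic rule that produces a table system on every acyclic network, in which $\mathcal T_v$ depends only on $K$, $\alpha$, $n$ and the subnetwork reachable from $v$. Computation and message sizes are unrestricted. □

For example, let $K=2$, and let a vertex $x$ have two edges to $t$, of weights $(1,0)$ and $(0,1)$. Join sources $s_1,s_2$ to $x$ by edges of weights $(0,1)$ and $(1,0)$. Both sources are feasible. One entry at $x$ forces stretch 2, while two entries give stretch 1. In general, a shortest path tree for the metric $|\vec\omega(e)|$ shows that $L(K,K)=1$.

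## 3. THE TABLE GAME

In the following game, an adversary builds a network outward from $t$ while a router decides what to store. A *position* is a pair $(A,o)$, where $A$ is a set of at most $L$ nonnegative vectors and $o\in[0,1]^K$. The set $A$ records the weights of stored routes. The vector $o$ is the weight of a feasible path, which need not be stored.

**Definition 3.1 ($\mathrm{GAME}(K,L,\alpha)$):** The adversary initially owns the position $(\{0\},0)$, and keeps every position it obtains. It has two moves.

- *Shift.* From an owned position $(A,o)$ and a vector $x\ge0$ with $o+x\le\mathbf 1$, it obtains $(A+x,\,o+x)$.
- *Merge.* It names owned positions $(A_1,o_1),\dots,(A_k,o_k)$. The router answers with a set $A\subseteq\bigcup_iA_i$ of at most $L$ vectors. The adversary obtains all of $(A,o_1),\dots,(A,o_k)$.

The adversary *wins* when it owns a position $(A,o)$ in which no $a\in A$ satisfies $a\le\alpha\mathbf 1$. □

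Given a table system, we say that a vertex *represents* $(A,o)$ if it has a path of weight $o$ to $t$ and the weights of all its entries lie in $A$. If some vertex represents a winning position, the stretch exceeds $\alpha$.

**Lemma 3.1:** Suppose the adversary has a strategy that wins $\mathrm{GAME}(K,L,\alpha)$ within $N$ moves.

(a) For every $n>N$, every distance-vector protocol with at most $L$ entries on $n$-vertex networks has stretch greater than $\alpha$ on one of them.

(b) Some acyclic network with $\exp(O(NL\log(2NL)))$ vertices has no table system of size at most $L$ and stretch at most $\alpha$. □

PROOF. The destination represents the initial position. We realize a shift by a new vertex with one edge, of weight $x$, to a vertex representing $(A,o)$. The new vertex represents $(A+x,o+x)$.

We realize a merge by a new vertex with zero-weight edges to vertices representing the named positions. The set $A$ of weights of its entries is a legal answer, and the new vertex represents every $(A,o_i)$.

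For (a), play the strategy against the answers of the protocol with parameter $n$. A new vertex is unreachable from older ones, so their tables do not change. When the adversary has won, add isolated vertices until there are $n$.

For (b), consider the strategy tree, which branches over all answers at each merge. Create one vertex for every move in this tree, as above. Any table system of size at most $L$ determines a branch, and some vertex on that branch represents a winning position. Each move creates one new set of vectors, so a merge has at most $((N+1)L+1)^L$ answers. The tree has depth at most $N$, which gives the stated size. ∎

## 4. AN EXPONENTIAL LOWER BOUND

We divide the constraints into $r$ blocks and arrange each block on a circle. A feasible path travels once around every circle at constant speed, spreading its weight evenly. It uses one of $2^r$ combinations of directions. After each tiny step, we merge all paths that are at the same location, and the router keeps only $L$ routes for them.

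The adversary then abandons the few paths whose directions are correlated with a stored route. A stored route is therefore extended only in unrelated directions. It moves much like a random walk, stays near its starting point, and piles up weight there. The contrast between straight motion and a stationary walk also underlies Ball's notion of Markov type [3].

**Theorem 4.1:** There is an absolute constant $C$ with the following property. If $\alpha\ge1$, $L\ge1$ and

$$K\ge C\alpha^3\ln(2\alpha L),\tag{4.1}$$

then the adversary wins $\mathrm{GAME}(K,L,\alpha)$ within $\exp(O(\alpha^2\ln(2\alpha L)\ln(2\alpha)))$ moves. □

PROOF. Set

$$b=\lceil4\alpha\rceil,\quad q=900b,\quad T=bq,\quad \kappa=\sqrt{2\ln(2LT)},\quad r=\lceil(24\kappa b)^2\rceil.$$

Then $rb=O(\alpha^3\ln(2\alpha L))$, so $rb\le K$ when $C$ is large enough. We use $r$ blocks of $b$ coordinates and leave all other coordinates at zero.

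*The circles.* Let $\mathbf e_j$, $j\in\mathbb Z/b\mathbb Z$, be the unit vectors of one block, and let $g(f)=3f^2-2f^3$. Define $\psi:\mathbb R/b\mathbb Z\to\mathbb R^b$ by

$$\psi(j+f)=(1-g(f))\,\mathbf e_j+g(f)\,\mathbf e_{j+1},\qquad 0\le f\le1.$$

The vector $\psi(y)$ is nonnegative, has coordinate sum 1, and has a coordinate that is at least $1/2$. We have $g'(0)=g'(1)=0$, and on $[0,1]$ we have $|g'|\le3/2$ and $|g''|\le6$. Hence $\psi$ is 3-Lipschitz and $\psi'$ is 9-Lipschitz.

Let $Y$ be the set of the $T$ multiples of $1/q$ on the circle. For $y\in Y^r$, let $\Psi(y)\in\mathbb R^{rb}$ be the vector obtained by applying $\psi$ in each block.

A *trajectory* is a pair $(y^0,\sigma)\in Y^r\times\{-1,1\}^r$. Its location at time $i$ is $y^i=y^0+i\sigma/q$, and its weight at time $i$ is

$$o^i=\frac1q\sum_{j<i}\Psi(y^j).$$

In $T$ steps, each block visits every point of $Y$ once. By rotational symmetry, every coordinate of $\sum_{y\in Y}\psi(y)$ equals $q$. Therefore $o^i\le\mathbf 1$ for all $i\le T$.

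*The invariant.* Put

$$\delta=\frac{3b}{q},\qquad \eta=\frac{5b}{q^2},\qquad \lambda=\kappa\delta+\eta\sqrt r,\qquad \rho_i=\lambda i+\delta\sqrt{ri}.$$

The adversary maintains a set of *live* trajectories, with the following properties at each time $i\le T$.

(I1) At most a fraction $i/(2T)$ of all trajectories are not live.

(I2) For every location $y$ of a live trajectory there is a set $A_i(y)$ such that the adversary owns $(A_i(y),o^i)$ for every live trajectory at $y$.

(I3) Every $a\in A_i(y)$ satisfies $\|a-(i/q)\Psi(y)\|\le\rho_i$.

At time 0, all trajectories are live and $A_0(y)=\{0\}$.

*One step.* Let $i<T$, and fix a location $y$ of a live trajectory. For $\sigma\in\{-1,1\}^r$ define

$$w(\sigma)=\frac{i+1}{q}\big(\Psi(y+\sigma/q)-\Psi(y)\big).$$

Block $j$ of $w(\sigma)$ equals $\sigma_jd_j+c_j$, where

$$d_j=\frac{i+1}{2q}\big(\psi(y_j+\tfrac1q)-\psi(y_j-\tfrac1q)\big),\qquad c_j=\frac{i+1}{2q}\big(\psi(y_j+\tfrac1q)+\psi(y_j-\tfrac1q)-2\psi(y_j)\big).$$

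These vectors do not depend on $\sigma$. Since $(i+1)/q\le b$, the Lipschitz bounds give

$$\|d_j\|\le\delta,\qquad\|c_j\|\le\eta,\qquad\|w(\sigma)\|\le\delta\sqrt r.\tag{4.2}$$

For $a\in A_i(y)$, write $u=a-(i/q)\Psi(y)$, with blocks $u_1,\dots,u_r$. The adversary abandons a live trajectory at $y$ with direction $\sigma$ if, for some $a\in A_i(y)$,

$$-\sum_{j=1}^r\sigma_j\langle u_j,d_j\rangle>\kappa\delta\|u\|.\tag{4.3}$$

By (4.2), $\sum_j\langle u_j,d_j\rangle^2\le\delta^2\|u\|^2$. Hoeffding's inequality shows that, for a fixed $a$, (4.3) holds for at most a fraction $\exp(-\kappa^2/2)=1/(2LT)$ of all sign vectors. Among all trajectories, live or not, exactly one has location $y$ at time $i$ and direction $\sigma$. Since $A_i(y)$ has at most $L$ members, this step abandons at most a fraction $1/(2T)$ of all trajectories. Thus (I1) is preserved.

For every remaining trajectory, the adversary shifts its position by $\Psi(y^i)/q$. A stored vector $a$ becomes $a'=a+\Psi(y^i)/q$, and

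$$a'-\frac{i+1}{q}\Psi(y^{i+1})=u-w(\sigma).$$

Because (4.3) fails, (4.2) and the Cauchy–Schwarz inequality give $-\langle u,w(\sigma)\rangle\le\lambda\|u\|$. Therefore

$$\begin{aligned}\|u-w(\sigma)\|^2&\le\rho_i^2+2\lambda\rho_i+\delta^2r\\&=\lambda^2(i^2+2i)+2\lambda(i+1)\delta\sqrt{ri}+\delta^2r(i+1)\;\le\;\rho_{i+1}^2.\end{aligned}\tag{4.4}$$

For each new location $y'$, the adversary now merges the shifted positions of all live trajectories with $y^{i+1}=y'$. Let $A_{i+1}(y')$ be the router's answer. This gives (I2). Every vector offered in the merge satisfies (4.4) with the same center $((i+1)/q)\Psi(y')$, so (I3) holds whatever the router chooses.

*The end of the game.* By (I1), some trajectory is live at time $T$. Let $y$ be its location. Our parameters give

$$\rho_T=3\kappa b^2+\frac{5b^2\sqrt r}{q}+3b\sqrt{\frac{rb}{q}}\le\Big(\frac18+\frac1{180}+\frac1{10}\Big)b\sqrt r<\frac{b\sqrt r}{4}.\tag{4.5}$$

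The center $b\Psi(y)$ has a coordinate of at least $b/2$ in each block. Since $\alpha\le b/4$, any $a\le\alpha\mathbf 1$ is at distance at least $b\sqrt r/4$ from this center. By (I3) and (4.5), no such $a$ lies in $A_T(y)$, so the adversary has won.

Each step uses at most $(2T)^r$ shifts and $T^r$ merges. The total number of moves is at most $(2T)^{r+1}$, which is within the stated bound. ∎

**Corollary 4.1:** For all $K\ge2$ and $\alpha\ge1$,

$$L(K,\alpha)>\frac1{2\alpha}\exp\Big(\frac{K}{C\alpha^3}\Big).$$

The bound is witnessed by acyclic networks with $2^{2^{O(K)}}$ vertices. □

PROOF. Every integer $L\ge1$ not exceeding the right side satisfies (4.1). Under (4.1), both $L$ and the number of moves are $2^{O(K)}$. Apply Lemma 3.1(b). ∎

**Corollary 4.2:** Fix $c>0$. Every distance-vector protocol with at most $(K\log_2n)^c$ entries has stretch $\Omega((K/\log K)^{1/3})$ on some acyclic network with $n=2^K$ vertices. □

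PROOF. Here $L\le K^{2c}$, so (4.1) holds for large $K$ with $\alpha$ a small constant multiple of $(K/\log K)^{1/3}$. The number of moves is $\exp(O(K^{2/3}\log^{4/3}K))$, which is less than $2^K$. Apply Lemma 3.1(a). ∎

## 5. AN ALGORITHM WITH SMALL TABLES

The algorithm has three parameters: a number of rounds $R\ge1$, a scale $h>0$, and an integer $D\ge0$. Let

$$\Theta=\{\theta\in\mathbb Z_{\ge0}^K:|\theta|\le D\}.$$

For a probability distribution $\mu$ on $v$–$t$ walks and $\theta\in\mathbb Z_{\ge0}^K$, define

$$z_k(\mu)=\mathbb E_{\pi\sim\mu}\exp(\omega_k(\pi)/h),\qquad \Phi_\theta(\mu)=\sum_{k=1}^K2^{-\theta_k}z_k(\mu)^2.$$

Write $e\cdot\mu$ for the distribution obtained by prefixing the edge $e$. Prefixing multiplies $z_k$ by $\exp(\omega_k(e)/h)$, so it never decreases $\Phi_\theta$. By Carathéodory's theorem, a distribution can be replaced by one on at most $K+1$ of its walks without changing any $z_k$. Distributions are used only to select entries, and the resulting forwarding is deterministic.

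We delete the vertices that cannot reach $t$ and then run Algorithm 1.

**Algorithm 1** MIX-TABLES$(G,t,R,h,D)$

1. Initialize the tables with the paths of any spanning tree directed toward $t$.
2. **for** $j:=1$ to $R$ **do**
3. &emsp;For each $v$, let $\nu_v$ minimize $\Phi_0$ among distributions on $\mathcal T_v$, with support size at most $K+1$.
4. &emsp;For each $v$, set $\mathcal C_v:=\{\nu_v\}\cup\{e\cdot\nu_u:e=(v,u)\in E\}$.
5. &emsp;**for** each $\theta\in\Theta$, in nondecreasing order of $|\theta|$, **do**
6. &emsp;&emsp;For each $v$, let $\mu_{v,\theta}$ be a member of $\mathcal C_v$ with least $\Phi_\theta$.
7. &emsp;&emsp;Run Dijkstra's algorithm with keys $\Phi_\theta(\mu_{v,\theta})$. When $u$ is finalized, each edge $e=(v,u)$ with $v$ not yet finalized replaces $\mu_{v,\theta}$ by $e\cdot\mu_{u,\theta}$ if this lowers the key.
8. &emsp;&emsp;For each $v$, add the support of $\mu_{v,\theta}$ to $\mathcal T_v$.
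9. &emsp;&emsp;For each $e=(v,u)\in E$, add $e\cdot\mu_{u,\theta}$ to $\mathcal C_v$.
10. &emsp;**end for**
11. **end for**

The vector $\theta$ discounts a few constraints. In the analysis it counts the ticks of Poisson clocks driven by a feasible path, and in expectation the discounts cancel the growth of the potential. With at most $D$ ticks, one round covers a segment of total weight about $hD$. Line 3 then resets the clocks by mixing the stored routes. The point is that a reset adds only a constant to the stretch, so the loss of $h\ln(2K)$ is paid once over all rounds.

Poisson clocks were introduced for constrained paths by Ashvinkumar [1], and exponential potentials are standard in load balancing [2]. The final square-root balance resembles that of Kasperski and Zieliński [8].

**Theorem 5.1:** Let $\Lambda=4K/(hR)$, and suppose that a Poisson variable of mean $\Lambda$ exceeds $D$ with probability at most $1/(2R)$. On every network, Algorithm 1 produces a table system of size at most $1+R(K+1)\binom{K+D}{D}$ and stretch at most $3R+h\ln(2K)$. □

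We first analyze a single round. For a path $Q$, let $\theta(Q)$ be a random vector with independent coordinates, where $\theta_k(Q)$ is Poisson with mean $4\omega_k(Q)/h$. Recall that a Poisson variable $X$ of mean $x$ satisfies $\mathbb E\,2^{-X}=\exp(-x/2)$ and $\mathbb E\,2^X=\exp(x)$.

**Lemma 5.1:** In any round, for every $v$–$u$ path $Q$,

$$\sum_{\theta\in\Theta}\Pr[\theta(Q)=\theta]\,\Phi_\theta(\mu_{v,\theta})\le\Phi_0(\mu_{u,0}).\tag{5.1}$$
□

PROOF. For every edge $e=(v,v')$ and all $\theta'\le\theta$ in $\Theta$,

$$\Phi_\theta(\mu_{v,\theta})\le\Phi_\theta(e\cdot\mu_{v',\theta'}).\tag{5.2}$$

For $\theta'\ne\theta$, this follows from lines 9 and 6. For $\theta'=\theta$, it follows from the relaxation of $e$ if $v'$ is finalized before $v$. Otherwise the key of $v$ is at most that of $v'$, since vertices are finalized in nondecreasing order of key, and prefixing $e$ cannot lower the latter.

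We now use induction on the number of edges of $Q$. The empty path gives equality. Let $Q=e\cdot Q'$ with $e=(v,v')$. We may write $\theta(Q)=\theta(Q')+\xi$, where $\xi$ is an independent copy of $\theta(e)$. If $\theta(Q)\in\Theta$, then $\theta(Q')\in\Theta$. For fixed $\theta'\in\Theta$ and $\mu=\mu_{v',\theta'}$,

$$\mathbb E_\xi\,\Phi_{\theta'+\xi}(e\cdot\mu)=\sum_k2^{-\theta'_k}z_k(\mu)^2\exp(2\omega_k(e)/h)\,\mathbb E\,2^{-\xi_k}=\Phi_{\theta'}(\mu).$$

Together with (5.2) and the nonnegativity of $\Phi$, this bounds the left side of (5.1) for $Q$ by the left side for $Q'$. ∎

Let $p=1-1/(2R)$. Let $\varphi_j(v)$ be the minimum of $\Phi_0$ over distributions on $\mathcal T_v$ after round $j$.

**Lemma 5.2:** Assume the hypothesis of Theorem 5.1. Let $Q$ be a $v$–$u$ path with $\vec\omega(Q)\le\mathbf 1$ and $|\vec\omega(Q)|\le K/R$. Then, with $\mu_{u,0}$ taken from round $j$,

$$\varphi_j(v)\le p^{-2}\exp(4/h)\,\Phi_0(\mu_{u,0}).$$
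□

PROOF. Write $P(\theta)=\Pr[\theta(Q)=\theta]$. The variable $|\theta(Q)|$ is Poisson with mean at most $\Lambda$, so $P(\Theta)\ge p$. The mixture

$$\bar\mu=\frac1{P(\Theta)}\sum_{\theta\in\Theta}P(\theta)\,\mu_{v,\theta}$$

is supported on $\mathcal T_v$ after round $j$. By the Cauchy–Schwarz inequality,

$$z_k(\bar\mu)^2\le p^{-2}\Big(\sum_{\theta\in\Theta}P(\theta)2^{\theta_k}\Big)\Big(\sum_{\theta\in\Theta}P(\theta)2^{-\theta_k}z_k(\mu_{v,\theta})^2\Big).$$

The first sum is at most $\exp(4\omega_k(Q)/h)\le\exp(4/h)$. Sum over $k$ and apply Lemma 5.1. ∎

PROOF OF THEOREM 5.1. Each walk added in line 8 is already an entry, or extends a walk that is an entry of the next vertex by the end of that line. The output is therefore a table system. Each of the $R\binom{K+D}{D}$ executions of line 8 adds at most $K+1$ entries per vertex, which gives the size bound.

Let $\pi$ be a feasible $s$–$t$ path. Let $Q_1$ be its longest suffix with $|\vec\omega(Q_1)|\le K/R$. If anything remains, remove $Q_1$ and the preceding edge $e_2$, and repeat. This gives

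$$\pi=Q_J\,e_J\,Q_{J-1}\cdots Q_2\,e_2\,Q_1,$$

where segments may be empty. Each pair $e_{j+1}Q_j$ has total weight greater than $K/R$. Since $|\vec\omega(\pi)|\le K$, we have $J\le R$.

Let $Q_j$ run from $v_j$ to $u_j$. In round 1 we have $u_1=t$ and $\Phi_0(\mu_{t,0})=K$. In round $j\ge2$, the set $\mathcal C_{u_j}$ contains $e_j\cdot\nu_{v_{j-1}}$. As $\vec\omega(e_j)\le\mathbf 1$, it follows that

$$\Phi_0(\mu_{u_j,0})\le\exp(2/h)\,\varphi_{j-1}(v_{j-1}).$$

Applying Lemma 5.2 in rounds $1,\dots,J$ gives $\varphi_J(s)\le Kp^{-2R}\exp(6R/h)$. Let $\mu$ attain $\varphi_J(s)$. Since $p^R\ge1/2$,

$$\mathbb E_{\pi'\sim\mu}\sum_k\exp(\omega_k(\pi')/h)=\sum_kz_k(\mu)\le\sqrt{K\Phi_0(\mu)}\le2K\exp(3R/h).$$

Some entry $\pi'\in\mathcal T_s$ does at least as well as this average. It satisfies $\omega_k(\pi')\le3R+h\ln(2K)$ for every $k$. ∎

**Corollary 5.1:** For $6\le\alpha\le K$,

$$L(K,\alpha)\le\exp\big(O((1+K/\alpha^2)\log^2K)\big).$$

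For fixed $\gamma\in(0,1/2]$ and all sufficiently large $K$, we have $L(K,K^{1/2+\gamma})\le K^{O(1/\gamma)}$. □

PROOF. Take $R=\lfloor\alpha/6\rfloor\ge\alpha/12$ and $h=\alpha/(2\ln(2K))$. Then $3R+h\ln(2K)\le\alpha$ and $\Lambda\le96K\ln(2K)/\alpha^2$. Let $X$ be Poisson with mean $\Lambda$.

Markov's inequality gives $\Pr[X>D]\le\exp(\Lambda)/2^D$, so $D=\lceil2\Lambda+\log_2(2R)\rceil$ satisfies the hypothesis of Theorem 5.1. The first claim follows from $\binom{K+D}{D}\le(K+1)^D$.

For $\alpha=K^{1/2+\gamma}$ and large $K$, we have $\Lambda\le K^{-\gamma}$. Take $D=\lceil1/\gamma\rceil$. Then $\Pr[X>D]\le\Lambda^{D+1}\le1/K\le1/(2R)$, which proves the second claim. ∎

For fixed $K$ and $\alpha$, line 3 is a least-norm problem of constant size, and the number of Dijkstra runs is constant. Algorithm 1 then takes $O(m+n\log n)$ operations, counting real arithmetic and exponentiation at unit cost.

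## 6. HARDNESS WHEN A FEASIBLE TREE EXISTS

Corollary 4.1 exhibits networks with no good small tables. One might still hope to find such tables whenever they exist. We rule this out using the following theorem of Guruswami and Lee [7]. For all fixed integers $k,c\ge2$, it is NP-hard to distinguish between two kinds of hypergraphs:

- those with a $k$-coloring in which every hyperedge contains all $k$ colors;
- those in which every $c$-coloring has a monochromatic hyperedge.

**Theorem 6.1:** Fix $K$, $L\ge1$ and $\alpha\ge1$ satisfying (4.1). Given an acyclic network with rational weights, it is NP-hard to distinguish the following cases.

- YES: There is a spanning tree directed toward $t$ in which the path of every vertex is feasible.
- NO: Every table system of size at most $L$ has stretch greater than $\alpha$. □

PROOF. The strategy of Theorem 4.1 is a fixed finite tree whose shifts are rational. By repeating positions, we may assume that every merge names exactly $k\ge2$ positions. Let $c\ge2$ bound the number of answers to any merge.

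Given a hypergraph $H$, we build a network recursively along the strategy tree, keeping one vertex for each owned position. The initial position and the shifts are treated as in Lemma 3.1. Consider a merge of positions $(A_i,o_i)$ with vertices $u_i$, for $1\le i\le k$.

1. Add a fresh copy of each vertex of $H$, with zero-weight edges to all of $u_1,\dots,u_k$.
2. For each hyperedge $f$ and each $i$, add a vertex $v_{f,i}$ with zero-weight edges to the copies of the members of $f$.
3. For each hyperedge $f$ and each answer $A$, continue separately along the branch for $A$, using $v_{f,i}$ for the position $(A,o_i)$.

The recursion has constant depth, so the construction takes polynomial time. The vertex for any position $(A,o)$ has a path of weight $o$.

Suppose $H$ has a $k$-coloring $\chi$ in which every hyperedge contains all colors. Let each copy of $x$ forward to $u_{\chi(x)}$, and let $v_{f,i}$ forward to a member of $f$ of color $i$. By induction, the tree path of the vertex for $(A,o)$ has weight exactly $o$, and that of a copy of $x$ has weight $o_{\chi(x)}$. All these weights are at most $\mathbf 1$, so we are in the YES case.

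Suppose instead that every $c$-coloring of $H$ has a monochromatic hyperedge. Fix a table system of size at most $L$. We descend through the construction so that every chosen vertex represents its position. Shifts preserve this property. At a merge, color each copied vertex by the set of weights of its entries. Each color is a legal answer, so there are at most $c$ colors. Some hyperedge $f$ is therefore monochromatic, say of color $A$. Then $v_{f,i}$ represents $(A,o_i)$ for every $i$, and we follow the branch for $f$ and $A$. We eventually reach a vertex representing a winning position, so we are in the NO case. ∎

## 7. CONCLUSIONS

We have studied the forwarding state required for routing under $K$ additive constraints in directed networks of unbounded size. Tables of size polynomial in $K$ improve the stretch $K$ of a single mixed metric to $K^{1/2+\gamma}$. Stretch $K^{1/3-\gamma}$ requires $\exp(\Omega(K^{3\gamma}))$ entries, and stretch $K^{o(1)}$ requires $2^{K^{1-o(1)}}$ entries. Unless P = NP, the same barrier holds for polynomial-time algorithms on networks that have a feasible tree.

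We have not located the transition from polynomial to exponential size, which lies at a stretch between $K^{1/3}$ and $K^{1/2}$. Our lower bounds do not cover undirected networks, or centrally computed tables whose size may grow polylogarithmically with $n$.
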